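\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{The large-data limit of Expectation Propagation by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectation Propagation (EP) builds a Gaussian approximation of a posterior distribution one factor at a time. Dehaene and Barthelm\'e proved that, when the cavity precision $\beta$ is large, EP replaces the logarithm of each factor by its second-order Taylor polynomial, up to an error of order $\beta^{-1}$ in the coefficients. EP then behaves like Newton's algorithm.

We give a short proof of this theorem, in every dimension and with explicit constants. The EP update is the least-squares affine fit to the gradient of the log-factor, so its residual is no larger in mean square than a Taylor remainder. This comparison replaces both the Brascamp--Lieb and the Cram\'er--Rao inequalities, and the variance is never expanded or inverted. We also recover the results on fixed points and on asymptotic exactness.
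\end{abstract}

\section*{Introduction}

Expectation Propagation (Minka, 2001) is a standard deterministic alternative to sampling in Bayesian inference. Its basic step multiplies one factor of the posterior by a Gaussian, called the cavity, finds the Gaussian with the same mean and covariance as the product, and divides the cavity out again. Dehaene and Barthelm\'e (2018), cited below as DB, found the limit of this step as the cavity concentrates. This is their main result (Theorem 1, refined and extended in Theorems 5--7; we use the arXiv numbering). From it they deduced that EP tends to Newton's algorithm, has a fixed point near each sharp mode, and is exact in the large-data limit.

The difficulty lies in the final division. It cancels the leading term $\beta$ of the precision, so a proof that works with the variance must determine it to within $\Oh(\beta^{-3})$. DB do this with the Brascamp--Lieb inequality on one side and the Cram\'er--Rao inequality on the other. A second route, in one dimension, combines Brascamp--Lieb bounds on even moments with integration-by-parts estimates of odd moments (Dehaene and Barthelm\'e, 2015). Hjort and Titterington (2026) expand the update directly for particular mixture models, and the preprint arXiv:2510.21174 studies the same limit for empirical likelihood.

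Our proof needs only a crude upper bound on one moment. The identities behind it are known. The closest work is Dehaene (2016), who writes the EP update exactly in terms of the mean of the log-gradient and its covariance with the variable, and uses this to explain the Newton limit qualitatively. His formulas are the normal equations of a regression; the first of them is already in DB. They also express the fact that score matching and moment matching agree for Gaussians (Hyv\"arinen, 2005). The mean squared residual of this regression is the gap between Fisher information and inverse variance (see Johnson and Barron, 2004). Our moment bound is a variant of a standard bound about the mode (Durmus and Moulines, 2019, Proposition 1), and Huggins et al.\ (2018) use mean-square gradient errors to study the Gaussian fitted at the mode. What we add is the observation that comparing the regression with the Taylor polynomial at the mode gives the whole of DB's theorem. Everything we use from these works is proved below.

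Section \ref{s:ep} recalls the algorithms. Section \ref{s:main} contains the main theorem, its complete proof, and its corollaries. Section \ref{s:saves} compares the argument with the earlier ones, and Section \ref{s:end} concludes. The supplement treats weaker assumptions, fixed points and exactness. The proof of the main theorem does not rely on it.

\subsection*{Notation and background}

The target is a density $p\propto\prod_{i=1}^n l_i$ on $\mathbb R^d$. Its factors $l_i=e^{-\phi_i}$ are the \emph{sites}, and $\psi=\sum_i\phi_i$. A Gaussian factor $\exp(-\frac12x^TQx+r^Tx)$ has \emph{precision} $Q$ and \emph{linear shift} $r$. We write $Hf$ for the Hessian of a function and $DF$ for the Jacobian of a vector field. Vectors carry the Euclidean norm $|\cdot|$, and matrices and higher derivatives carry the induced norm $\|\cdot\|$. Inequalities between symmetric matrices refer to the positive semidefinite order.

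\subsubsection*{Newton's algorithm on Gaussians}

Replacing $\psi$ by its second-order Taylor polynomial at $\mu_0$ gives the Gaussian factor with
\begin{equation}\label{newton}
Q=H\psi(\mu_0),\qquad r=Q\mu_0-\nabla\psi(\mu_0).
\end{equation}
Its mean $Q^{-1}r$ is the Newton iterate from $\mu_0$. When $\mu_0$ is a mode, DB call this the canonical Gaussian approximation (CGA).

\subsubsection*{Integration by parts}

Let $h\propto e^{-V}$ be a density, with $V$ strongly convex and $HV$ bounded. Then $h$ has Gaussian tails and $\nabla V$ grows at most linearly. If $f$ is $C^1$, and $f$ and $\nabla f$ grow at most polynomially, then $\int\nabla(fh)=0$, that is,
\begin{equation}\label{ibp}
E_h(f\,\nabla V)=E_h(\nabla f).
\end{equation}

\section{The EP and averaged-EP updates}\label{s:ep}

\subsection*{Classic EP}

EP stores a Gaussian factor $(r_i,Q_i)$ for each site. The global approximation has parameters $(r_s,Q_s)=\sum_i(r_i,Q_i)$. The \emph{cavity} $q_{-i}$ has parameters $(r,Q)=(r_s-r_i,\,Q_s-Q_i)$, and the \emph{hybrid} is the density $h_i\propto l_i\,q_{-i}$. If the hybrid has mean $m$ and covariance $\Sigma$, the new site parameters are
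\begin{equation}\label{update}
Q_i^+=\Sigma^{-1}-Q,\qquad r_i^+=\Sigma^{-1}m-r.
\end{equation}
Parallel EP updates all sites at once and sets $(r_s^+,Q_s^+)=\sum_i(r_i^+,Q_i^+)$.

\subsection*{Averaged EP}

DB's averaged EP (aEP) stores only $(r_s,Q_s)$. It applies \eqref{update} to every site with the common cavity $(r,Q)=\frac{n-1}{n}(r_s,Q_s)$, and sums the results in the same way.

\section{Asymptotic behavior of the updates}\label{s:main}

\subsection{Assumptions}

We keep the assumptions of DB. Each $\phi_i$ is four times differentiable and, for all $x$ and $x'$,
\begin{equation}\label{ass}
\|H\phi_i(x)-H\phi_i(x')\|\le B,\qquad
\|\phi_i^{(3)}(x)\|\le K_3,\qquad
\|\phi_i^{(4)}(x)\|\le K_4 .
\end{equation}
In several dimensions DB state the first condition as $H\phi_i(x)-H\phi_i(x')\le\mathbf B$ for a matrix $\mathbf B\ge0$. This gives \eqref{ass} with $B=\|\mathbf B\|$. The sites need not be log-concave. We put $K=\max(K_3,K_4)$.

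\subsection{Limit behavior of the EP update}

\subsubsection{A single site}

Fix a point $\mu_0$ and write the linear shift of the cavity as $r=Q\mu_0-\delta r$. The hybrid is $h_i\propto e^{-V}$, with
\[
V(x)=\phi_i(x)+\tfrac12x^TQx-r^Tx .
\]
We write $E$ for expectation under $h_i$, and set
\[
\Delta=\nabla V(\mu_0)=\delta r+\nabla\phi_i(\mu_0),\qquad
A=HV(\mu_0)=Q+H\phi_i(\mu_0).
\]

The proof follows a single function, the error that the new Gaussian factor makes on the gradient of $\phi_i$. By \eqref{update}, it can be written in two ways:
\begin{equation}\label{e}
e(x)=\nabla\phi_i(x)-(Q_i^+x-r_i^+)=\nabla V(x)-\Sigma^{-1}(x-m).
\end{equation}
For a Gaussian site, $e$ vanishes identically. The theorem says that, for any site, $e$ and $De$ nearly vanish at $\mu_0$.

\begin{thm}[Limit behavior of the site update]\label{t:site}
Assume \eqref{ass}, and suppose that the smallest eigenvalue $\lambda$ of $A$ is positive and at least $2B$. Put
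\[
\tau=\Tr(A^{-1}),\qquad \eta=3K_4\tau+9K_3^2\tau^2,\qquad \rho=|m-\mu_0|.
\]
Then
\begin{align}
\rho&\le 2(|\Delta|+3K_3\tau)/\lambda,\label{mean}\\
\|Q_i^+-H\phi_i(\mu_0)\|&\le\eta+K_3\rho,\label{prec}\\
|r_i^+-Q_i^+\mu_0+\nabla\phi_i(\mu_0)|&\le3K_3\tau+\eta\rho+\min\big(\tfrac12K_3\rho^2,\,B\rho\big).\label{shift}
\end{align}
Moreover,
\begin{equation}\label{avg}
r_i^+=Q_i^+m-E(\nabla\phi_i),\qquad \|Q_i^+-E(H\phi_i)\|\le9K_3^2\tau^2 .
\end{equation}
\end{thm}

\begin{proof}
Everywhere $\|HV-A\|\le B\le\lambda/2$, so $HV\ge\frac\lambda2I$ and \eqref{ibp} applies. Let $a$ be the minimizer of $V$, and let $y=x-a$.

\emph{The hybrid is concentrated.} Since $|\nabla V(x)-Ay|\le B|y|$, we have $(A^{-1}y)^T\nabla V\ge\frac12|y|^2$. The vector field $|y|^2A^{-1}y$ has divergence $\tau|y|^2+2y^TA^{-1}y\le3\tau|y|^2$. Applying \eqref{ibp} to its coordinates gives $\frac12E|y|^4\le3\tau E|y|^2\le3\tau(E|y|^4)^{1/2}$. Hence
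\begin{equation}\label{mom}
E|x-m|^2\le E|y|^2\le(E|y|^4)^{1/2}\le6\tau .
\end{equation}

\emph{The update is a least-squares fit.} By \eqref{ibp}, $E(\nabla V)=0$ and $E(\nabla V\,(x-m)^T)=I$. So $E(e)=0$ and $E(e\,(x-m)^T)=0$: in $L^2(h_i)$, the coordinates of $e$ are orthogonal to all affine functions. Since $\nabla V-e$ is affine, \eqref{ibp} applied to these coordinates gives
\begin{equation}\label{key}
E(De)=E(e\,\nabla V^T)=E(ee^T).
\end{equation}
The Taylor remainder $\nabla V(x)-HV(a)y$ also differs from $e$ by an affine function, and its norm is at most $\frac12K_3|y|^2$. By Pythagoras' theorem and \eqref{mom},
\begin{equation}\label{pyth}
\|E(De)\|\le E|e|^2\le\tfrac14K_3^2\,E|y|^4\le9K_3^2\tau^2 .
\end{equation}
As $E(e)=0$ and $De=H\phi_i-Q_i^+$, this proves \eqref{avg}.

\emph{From averages to values.} The second and third derivatives of $e$ are $\phi_i^{(3)}$ and $\phi_i^{(4)}$. Expand $e$ and $De$ to first order at $m$ and take expectations. The linear terms vanish, leaving
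\begin{equation}\label{atm}
|e(m)|\le\tfrac12K_3E|x-m|^2\le3K_3\tau,\qquad
\|De(m)\|\le\|E(De)\|+\tfrac12K_4E|x-m|^2\le\eta .
\end{equation}
Strong convexity gives $\frac\lambda2\rho\le|\nabla V(\mu_0)-\nabla V(m)|=|\Delta-e(m)|$, and \eqref{mean} follows. Finally, the left sides of \eqref{prec} and \eqref{shift} are $\|De(\mu_0)\|$ and $|e(\mu_0)|$. Both bounds follow from \eqref{atm} by moving along the segment from $m$ to $\mu_0$, where $\|De(x)-De(m)\|\le\min(K_3|x-m|,B)$.
\end{proof}

Each version of the theorem in DB can be read off from these bounds. Let $\beta$ be the smallest eigenvalue of $Q$, and suppose that
\begin{equation}\label{large}
\beta\ge\max\big(1,\,4B,\,2\|H\phi_i(\mu_0)\|\big).
\end{equation}
Then $\lambda\ge\beta/2\ge2B$ and $\tau\le2d/\beta$. Choosing $B\rho$ in \eqref{shift}, we obtain
\begin{equation}\label{db1}
\begin{aligned}
Q_i^+&=H\phi_i(\mu_0)+\Oh(\beta^{-1}+|\Delta|\beta^{-1}),\\
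r_i^+&=Q_i^+\mu_0-\nabla\phi_i(\mu_0)+\Oh(\beta^{-1}+|\Delta|\beta^{-1}),
\end{aligned}
\end{equation}
uniformly in $\Delta$, with constants depending only on $d$, $B$ and $K$. This is DB's Theorem 1. Adding back the cavity gives its statement about the hybrid: $\Sigma^{-1}\approx A$ and $\Sigma^{-1}m\approx\Sigma^{-1}\mu_0-\delta r-\nabla\phi_i(\mu_0)$, with the same errors.\footnote{The first display of DB's Theorem 1 prints $+\phi_i'(\mu_0)$ in the last formula. Their formula for $r_i$ has the correct sign.}

Now choose $\frac12K_3\rho^2$ in \eqref{shift}. For any $\epsilon$ with $K\tau\le\epsilon\le1$ we have $K/\lambda\le\epsilon$, so the right sides of \eqref{mean}, \eqref{prec} and \eqref{shift} are respectively
\[
\Oh\big((|\Delta|+\epsilon)/\lambda\big),\qquad
\Oh(\epsilon+K\rho)=\Oh(\epsilon+\epsilon|\Delta|),\qquad
\Oh(\epsilon+\epsilon\rho+K\rho^2),
\]
with absolute constants. For $d=1$ and $\epsilon=2K/\beta$, these estimates and \eqref{avg} are DB's Theorem 5. The choice $\epsilon=K\Tr((A-\mathbf B)^{-1})$ gives their multivariate Theorem 6. In both cases $\epsilon\to0$ as $\beta\to\infty$, and no bound on the condition number of $Q$ is needed. Their Theorem 7, on sites that are smooth only near $\mu_0$, follows by a cutoff (Section \ref{s:weak}).

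\subsubsection{A full step of parallel EP or aEP}

Summing over the sites turns the Taylor polynomials of the $\phi_i$ into that of $\psi$, which is the Newton step \eqref{newton}.

\begin{thm}[Newton limit of EP and aEP]\label{t:newton}
Assume \eqref{ass}. Let $\mu_0=Q_s^{-1}r_s$ be the current mean and $\beta$ the smallest eigenvalue of any cavity precision, and suppose that \eqref{large} holds for every $i$. Put $\Delta_i=\nabla\phi_i(\mu_0)$ for aEP, and $\Delta_i=r_i-Q_i\mu_0+\nabla\phi_i(\mu_0)$ for parallel EP. Then
\[
\|Q_s^+-H\psi(\mu_0)\|+|r_s^+-Q_s^+\mu_0+\nabla\psi(\mu_0)|\le\frac C\beta\Big(n+\sum_i|\Delta_i|\Big),
\]
where $C$ depends only on $d$, $B$ and $K$.
\end{thm}

\begin{proof}
Since $r_s=Q_s\mu_0$, the $i$th cavity has $\delta r=0$ for aEP and $\delta r=r_i-Q_i\mu_0$ for EP. Sum \eqref{db1} over $i$.
\end{proof}

\subsection{Locating fixed points}

Newton's algorithm stays near a mode once it is close to it, and so does EP. Let $x^\star$ be a mode of $p$, and suppose that the smallest eigenvalue $L$ of $H\psi(x^\star)$ is positive. Following DB, consider the regions
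\begin{align}
\text{aEP:}\quad&|r_s-Q_sx^\star|\le R_r,&&\|Q_s-H\psi(x^\star)\|\le R_Q;\label{boxa}\\
\text{EP:}\quad&|r_i-Q_ix^\star+\nabla\phi_i(x^\star)|\le R_r/n,&&\|Q_i-H\phi_i(x^\star)\|\le R_Q/n\quad\text{for all }i.\label{boxe}
\end{align}
Since $\nabla\psi(x^\star)=0$, \eqref{boxe} implies \eqref{boxa}. A region is \emph{stable} if the update maps it into itself. Put $\gamma_i=0$ for EP and $\gamma_i=|\nabla\phi_i(x^\star)|$ for aEP, and let
\[
\kappa=\frac KL\Big(n+\sum_i\gamma_i\Big).
\]
In DB's notation, $\kappa$ is $\delta$ for EP and $\delta+\delta_{aEP}$ for aEP.

\begin{thm}[Fixed points near a sharp mode]\label{t:fixed}
Assume \eqref{ass}, $n\ge2$, $B\le L/8$ and $\kappa\le M$. For aEP, assume also that $\gamma_i\le ML$ and $H\phi_i(x^\star)\ge-\frac L8I$ for all $i$. There are $C$ and $L_0$, depending only on $d$ and $M$, such that for $L\ge L_0$ the algorithm has a stable region with $R_r,R_Q\le C\kappa$. This region contains a fixed point.
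\end{thm}

The proof, in Section \ref{s:fixed}, inserts Theorem \ref{t:site} into DB's application of Brouwer's theorem.

\begin{rem}
The side conditions make precise the requirement of large curvature. For fixed $B$ and $K>0$, the condition $B\le L/8$ holds when $L$ is large, and the bound on $\gamma_i$ follows from $\kappa\le M$ after enlarging $M$. Some lower bound on $H\phi_i$ is needed for the aEP hybrids to be integrable. A bounded site always has $H\phi_i\ge-BI$, since otherwise $\phi_i$ would be strongly concave along a line.
\end{rem}

\subsection{The large-data limit}

Now let the sites be independent and identically distributed, satisfying \eqref{ass} with fixed constants. We write $\mathbb E$ and $\mathbb P$ for expectation and probability over the sites. Suppose that there is a point $x_0$, typically the minimizer of $\mathbb E\phi_i$, with
\[
\mathbb E\nabla\phi_i(x_0)=0,\qquad \mathbb E|\nabla\phi_i(x_0)|^2<\infty,\qquad \mathbb E\|H\phi_i(x_0)\|<\infty,\qquad \mathbb EH\phi_i(x_0)>0 .
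\]
Let $p_n\propto e^{-\psi_n}$ be the target formed from the first $n$ sites. DB's identifiability condition asks that the $p_n$-mass of every ball centered at $x_0$ tend to $1$ in probability.

\begin{thm}[Asymptotic exactness]\label{t:exact}
Almost surely, for all large $n$, Theorem \ref{t:fixed} applies at a mode $x_n^\star\to x_0$, and every Gaussian in its stable regions is within $\Oh(n^{-1/2})$ in total variation of the CGA $q_n$ at $x_n^\star$. Under the identifiability condition, with probability tending to $1$, all these Gaussians are also within $\Oh(n^{-1/2})$ of $p_n$.
\end{thm}

DB's main text says ``with probability 1'' in both parts. In the second part we follow their supplement, where both the hypothesis and the argument are in probability. The proof is in Section \ref{s:exact}.

\section{Consequences of the least-squares view}\label{s:saves}

Identity \eqref{key} reads $Q_i^+=E(H\phi_i)-E(ee^T)$. The cavity precision has cancelled exactly, before any approximation is made. The remaining error is the square of a quantity that is already small, which is why the crude bound \eqref{mom} is enough.

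The Cram\'er--Rao inequality used by DB keeps only the sign of $E(ee^T)$. To bound the other side, they apply the Brascamp--Lieb inequality, majorize $t\mapsto1/t$ by a quadratic, bound the variance of $\phi_i''$, and invert the resulting estimate. The single line \eqref{pyth} does the work of both sides. It also avoids the third-moment estimate of Dehaene and Barthelm\'e (2015), although their one-dimensional constants are smaller than ours. The mean, the precision and the linear shift need no separate treatment, since they are controlled by $e(m)$, $De(\mu_0)$ and $e(\mu_0)$.

The proof also shows what the fourth derivative is for, as it appears only in \eqref{atm}. Without a bound on it, we can use $\|De(m)-E(De)\|\le K_3E|x-m|$ instead. Theorem \ref{t:site} then holds with $\eta=K_3\sqrt{6\tau}+9K_3^2\tau^2$, so the site update keeps the same limit, at the rate $\beta^{-1/2}$.

\section{Conclusion}\label{s:end}

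EP approximates the gradient of each log-site by regression, and Newton's algorithm approximates it by its tangent. Under a concentrated cavity, integration by parts and Pythagoras' theorem show that the two agree at the rate found by DB. As in their work, the bounds grow with the dimension through $\Tr(A^{-1})$, and they do not show that the iteration converges inside a stable region.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Dehaene, G. (2016). Expectation Propagation performs a smoothed gradient descent. arXiv:1612.05053.
\item Dehaene, G. and Barthelm\'e, S. (2015). Bounding errors of Expectation-Propagation. \emph{Advances in Neural Information Processing Systems} 28. arXiv:1601.02387.
\item Dehaene, G. and Barthelm\'e, S. (2018). Expectation propagation in the large data limit. \emph{J. R. Stat. Soc. B} 80, 199--217. arXiv:1503.08060.
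\item Durmus, A. and Moulines, \'E. (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. \emph{Bernoulli} 25. arXiv:1605.01559.
\item \emph{Expectation-Propagation for Bayesian Empirical Likelihood Inference} (2025). Preprint, arXiv:2510.21174.
\item Hjort, N. L. and Titterington, D. M. (2026). On Expectation Propagation and the Probabilistic Editor in some simple mixture problems. Manuscript of 2010, arXiv:2602.19709.
\item Huggins, J. H., Campbell, T., Kasprzak, M. and Broderick, T. (2018). Practical bounds on the error of Bayesian posterior approximations: a nonasymptotic approach. arXiv:1809.09505.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
\item Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} 129. arXiv:math/0111020.
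\item Minka, T. P. (2001). Expectation Propagation for approximate Bayesian inference. \emph{Uncertainty in Artificial Intelligence} 17, 362--369.
\end{list}

\section*{Supplementary information}

\section{Proofs of the extensions}

\subsection{The site update under weaker assumptions}\label{s:weak}

\begin{thm}[Locally smooth sites]
Let $d=1$ and $Q=\beta\to\infty$, with $\mu_0$ and $\delta r$ fixed. Suppose that $l_i$ is bounded and that $\phi_i$ has four bounded derivatives on an open interval containing $\mu_0$. Then \eqref{mean}--\eqref{shift} hold, for suitable $B$, $K_3$, $K_4$, up to terms that are exponentially small in $\beta$. In particular \eqref{db1} holds.
\end{thm}

\begin{proof}
Let $\chi$ be smooth, compactly supported in that interval, and equal to $1$ on a neighborhood $U$ of $\mu_0$. The site $\tilde l=e^{-\chi\phi_i}$, taken to be $1$ outside the interval, is bounded, satisfies \eqref{ass}, and equals $l_i$ on $U$.

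The normalized cavity has mean $\mu_0-\delta r/\beta$ and variance $1/\beta$. So $\int_{U^c}(1+x^2)q_{-i}=\Oh(e^{-c\beta})$ for some $c>0$, while $\int l_iq_{-i}$ and $\int\tilde l\,q_{-i}$ tend to $l_i(\mu_0)>0$. The means and variances of the two hybrids therefore differ by $\Oh(e^{-c\beta})$. Theorem \ref{t:site} applies to $\tilde l$ and shows that its hybrid variance is asymptotic to $1/\beta$. Hence the two updates \eqref{update} differ by $\Oh(\beta^2e^{-c\beta})$, and the bounds for $\tilde l$ pass to $l_i$.
\end{proof}

\subsection{Stable regions: proof of Theorem \ref{t:fixed}}\label{s:fixed}

Here $\lesssim$ hides constants depending only on $d$ and $M$. Suppose that $L\ge1$ and $R_Q\le L/8$, take parameters in the region, and set $\mu_0=x^\star$.

For EP, $\|A-H\psi(x^\star)\|\le R_Q$ and $\Delta=-\sum_{j\ne i}(r_j-Q_jx^\star+\nabla\phi_j(x^\star))$. For aEP, $A\ge\frac12Q_s-\frac L8I$ and $\Delta=\nabla\phi_i(x^\star)-\frac{n-1}n(r_s-Q_sx^\star)$. In both cases
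\[
\lambda\ge L/4\ge2B,\qquad \tau\le4d/L,\qquad |\Delta|\le\gamma_i+R_r .
\]
As $K/L\le M$, Theorem \ref{t:site} gives $\eta\lesssim K/L$ and $\rho\lesssim(1+\gamma_i+R_r)/L$. Using $\gamma_i^2\le ML\gamma_i$ in the second line, we get
\begin{align*}
\|Q_i^+-H\phi_i(x^\star)\|&\lesssim\frac KL(1+\gamma_i+R_r),\\
|r_i^+-Q_i^+x^\star+\nabla\phi_i(x^\star)|&\lesssim\frac KL+K\rho^2\lesssim\frac KL\Big(1+\gamma_i+\frac{R_r^2}L\Big).
\end{align*}
Summed over $i$, these bounds are at most $c\kappa(1+R_r)$ and $c\kappa(1+R_r^2/L)$, with $c=c(d,M)$. For EP they do not depend on $i$, so each is one $n$th of its sum.

Choose $R_r=2c\kappa$ and $R_Q=c\kappa(1+2cM)$. For $L\ge L_0(d,M)$ we have $R_r^2\le L$ and $R_Q\le L/8$, and the region is stable. It is compact and convex, and the update is continuous on it by dominated convergence. By Brouwer's theorem it contains a fixed point. \qed

\subsection{Exactness: proof of Theorem \ref{t:exact}}\label{s:exact}

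\paragraph{From the stable region to the CGA.}
By the strong law of large numbers and \eqref{ass}, there are a closed ball $U$ centered at $x_0$ and constants $c,C>0$ such that, almost surely for large $n$,
\begin{equation}\label{curv}
H\psi_n\ge cnI\ \text{ on }U,\qquad \|H\psi_n\|\le Cn\ \text{ on }\mathbb R^d .
\end{equation}
Also $\nabla\psi_n(x_0)=o(n)$. So the minimizer $x_n^\star$ of $\psi_n$ on $U$ tends to $x_0$, and is eventually a mode with $L\ge cn$. The strong law and \eqref{ass} further give $\sum_i|\nabla\phi_i(x_n^\star)|=\Oh(n)$ and $\max_i\|H\phi_i(x_n^\star)\|=o(n)$. Theorem \ref{t:fixed} therefore applies, with radii $\Oh(1)$.

A Gaussian satisfying \eqref{boxa} then has precision $H\psi_n(x_n^\star)+\Oh(1)$ and mean $x_n^\star+\Oh(n^{-1})$. By the formula for the Kullback--Leibler divergence between Gaussians, its divergence from $q_n$ is $\Oh(n^{-1})$. Pinsker's inequality $2d_{TV}^2\le KL$ proves the first claim.

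\paragraph{From the CGA to the target.}
Let $y=x-x_n^\star$, $w=\psi_n(x)-\psi_n(x_n^\star)$ and $w_0=\frac12y^TH\psi_n(x_n^\star)y$. On $U$, both $w$ and $w_0$ are at least $cn|y|^2/2$, so
\[
\int_U|e^{-w}-e^{-w_0}|\le\int\tfrac16nK_3|y|^3e^{-cn|y|^2/2}\,dy=\Oh(n^{-(d+1)/2}).
\]
The integral $\int_Ue^{-w_0}$ is of order $n^{-d/2}$, and $q_n(U^c)$ is exponentially small. Hence
\[
d_{TV}(p_n,q_n)\le\Oh(n^{-1/2})+p_n(U^c).
\]

\paragraph{The mass outside $U$.}
Identifiability says that $p_n(U^c)\to0$ in probability, and it remains to supply a rate. For a set $J$ of indices, put
\[
\Lambda_J(x)=\prod_{i\in J}\frac{l_i(x)}{l_i(x_0)},\qquad T_J=\int_{U^c}\Lambda_J .
\]
Write $\Lambda_n$ and $T_n$ when $J=\{1,\dots,n\}$, so that $\Lambda_n=p_n/p_n(x_0)$.

By \eqref{curv}, $p_n(x+z)+p_n(x-z)\ge2p_n(x)e^{-Cn|z|^2/2}$. Integrating over $|z|\le n^{-1/2}$ gives, for every $x$,
\begin{equation}\label{dens}
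p_n(x)\le C'n^{d/2}\int_{|z|\le n^{-1/2}}p_n(x+z)\,dz .
\end{equation}
Again by \eqref{curv}, and because $\nabla\psi_n(x_0)=\Oh_{\mathbb P}(\sqrt n)$,
\[
\frac{p_n(U)}{p_n(x_0)}\le\int e^{-z^T\nabla\psi_n(x_0)-cn|z|^2/2}\,dz=\Oh_{\mathbb P}(n^{-d/2}).
\]
Combine these two bounds with identifiability, applied to the ball of half the radius of $U$. It follows that $\sup_{U^c}\Lambda_n\to0$ and $T_n\to0$ in probability.

Fix $b$ such that $\theta=\mathbb P(\sup_{U^c}\Lambda_b\le\frac12)>0$. Form $N=\lfloor n/b\rfloor$ disjoint blocks of $b$ indices, and call a block $J$ \emph{good} if $\sup_{U^c}\Lambda_J\le\frac12$. The number $G$ of good blocks is binomial with parameters $N$ and $\theta$. Let $k=\lfloor n^{1/4}\rfloor$, and let $Z$ count the sets of $k$ good blocks whose removal from $\{1,\dots,n\}$ leaves a set $J$ with $T_J>1$. By independence,
\[
\mathbb EZ=\binom Nk\theta^k\,\mathbb P(T_{n-kb}>1).
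\]
If $T_n>2^{-k}$, every set of $k$ good blocks is counted, so $Z=\binom Gk$. If also $G\ge\theta N-N^{2/3}$, then for large $n$
\[
Z\ge\binom Nk\Big(\frac{G-k}N\Big)^k\ge\frac12\binom Nk\theta^k ,
\]
since $kN^{-1/3}\to0$. The inequalities of Markov and Chebyshev now give
\[
\mathbb P(T_n>2^{-k})\le2\,\mathbb P(T_{n-kb}>1)+\mathbb P(G<\theta N-N^{2/3})\longrightarrow0 .
\]
By \eqref{dens}, with probability tending to $1$, $p_n(U^c)=p_n(x_0)T_n\le C'n^{d/2}2^{-k}=o(n^{-1/2})$. The second claim follows by the triangle inequality. \qed

\end{document}
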